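# Estimating the partial derivatives of a bivariate copula under strong dependence: minimax rates and the price of unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a first-order partial derivative of a bivariate copula can be estimated from $n$ independent observations when Kendall's tau is close to one. The copulas considered concentrate, with exponential tails, in a band of width $\varepsilon\asymp1-\tau$ around the diagonal, and their rescaled conditional distribution functions have Hölder smoothness $s>2$. The risk is the largest pointwise root mean squared error in the band, away from the corners. Let $\varepsilon\asymp n^{-\gamma}$. With known margins, the minimax rate is $n^{-s/(2s+1)}$ for every $\gamma\ge0$. With unknown continuous margins, it is the same if and only if $\gamma\le(2s-1)/(2s+1)$, and it is $(n\varepsilon\log n)^{-s/2}$ for all larger $\gamma<1$. Both rates are attained by one smooth rank-based estimator, which uses the constants of the class but not $\varepsilon$. Uniformly consistent estimation is possible if and only if $n\varepsilon\ge n^{-o(1)}$. This includes situations in which the two ranks of almost every observation coincide.

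## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random vector $(X,Y)$ with continuous margins $F_1$ and $F_2$. Its dependence is described by its copula $C$ (Sklar, 1959), the distribution function (d.f.) of $(U,V)=(F_1(X),F_2(Y))$. This work is about the estimation of
$$\dot C_1(u,v)=\frac{\partial C}{\partial u}(u,v)=\mathbb P(V\le v\mid U=u),$$
a quantity needed in the multiplier bootstrap and in copula-based regression.

Rémillard and Scaillet (2009) estimated $\dot C_1$ by finite differences of the empirical copula. Janssen, Swanepoel and Veraverbeke (2016) differentiated the empirical Bernstein copula. Conditional distributions can also be estimated by binning the ranks: see Junker, Griessenberger and Trutschnig (2021) for consistency and Ansari and Wiesel (2026) for rates.

The closest work is Kojadinovic and Yi (2023, Section 5), who prove the consistency of two broad classes of smooth estimators for a fixed copula. Their simulations show that performance depends heavily on the *strength of the dependence*. The best bandwidth shrinks as $|\tau|$ grows, smoothing distributions shaped like the data do best, and the Bernstein estimator falls behind away from independence. In Section 3 of the same paper, the coverage of smooth bootstrap intervals collapses at $\tau=0.9$.

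These findings raise a question that asymptotics for a fixed copula cannot answer. Does strong dependence only defeat particular smoothers, or do the data cease to carry the information? To our knowledge, no optimal rates are available as $\tau\to1$.

We answer the question for classes of $s$-smooth copulas, $s>2$, with $1-\tau\asymp n^{-\gamma}$. The classes are defined in Section 2 and contain the normal, Clayton and Frank families. The minimax pointwise risk near the diagonal behaves as follows, where $\gamma_s=(2s-1)/(2s+1)$.

| Strength of dependence | Known margins | Unknown margins |
|---|---|---|
| $0\le\gamma\le\gamma_s$ | $n^{-s/(2s+1)}$ | $n^{-s/(2s+1)}$ |
| $\gamma_s<\gamma<1$ | $n^{-s/(2s+1)}$ | $(n^{1-\gamma}\log n)^{-s/2}$ |
| $\gamma=1$ | $n^{-s/(2s+1)}$ | tends to zero |
| $\gamma>1$ | $n^{-s/(2s+1)}$ | bounded away from zero |

Since $\gamma_s>3/5$, not knowing the margins can cost nothing even when their estimation error $n^{-1/2}$ is much larger than the band that carries the copula. Beyond $\gamma_s$, it costs a power of $n$, although the margins remain estimable at the parametric rate.

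The first aim of this work is to construct an estimator attaining these rates. It averages along the diagonal and *deconvolves* the noise created by ranking. Deconvolution kernels are classical (Stefanski and Carroll, 1990; Fan, 1991), as is Fourier inversion for Poisson mixtures (Zhang, 1995). A resolution of order $(m\log n)^{-1/2}$ appears for mixtures of binomials with $m$ trials in Vinayak et al. (2019). What is new here is the reduction of the copula problem to such a mixture, and the control of the dependence among the resulting counts.

The second aim is to prove that no estimator does better. Lower bounds for mixtures do not suffice, because the whole array of ranks contains much more than these counts. We observe that the invariance of ranks under increasing transformations extends to *complex* transformations. This is the path independence of iterated integrals (Chen, 1977), and we use it in the way McBryan and Spencer (1977) used complex translations for spin systems. The reduction to ranks by Ramsey's theorem follows an idea from complexity theory (Moran, Snir and Manber, 1985).

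The paper is organized as follows. Section 2 defines the classes and the risk. Section 3 introduces the estimator and bounds its risk. Section 4 gives the lower bounds and the threshold for consistency. The proofs are in the appendices.

Throughout, $K$ denotes a positive constant that may change from line to line. It never depends on $n$, $\varepsilon$, the distribution of the data or the evaluation point. We write $a\asymp b$ if $b/K\le a\le Kb$. The standard normal density and d.f. are $\varphi$ and $\Phi$, $\|\cdot\|_q$ is the $L^q(\mathbb P)$ norm, and $\log_+x=\max(\log x,0)$.

## 2. Strongly dependent copulas

### 2.1. The classes

Fix $s>2$, $\eta\in(0,1/2)$, $\zeta\ge1$ and $L\ge1$. Set $\varepsilon_0=\eta/(8\zeta)$ and
$$\mathcal D=[\eta,1-\eta]\times[-\zeta,\zeta],\qquad \mathcal D^+=[\eta/2,1-\eta/2]\times[-2\zeta,2\zeta].$$
For $\varepsilon\in(0,\varepsilon_0]$, let $Z=(V-U)/\varepsilon$, and let $G(u,\cdot)$ be the conditional d.f. of $Z$ given $U=u$. The class $\mathcal C(\varepsilon)$ consists of the copulas for which a version of $G$ satisfies the following two conditions.

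**Condition 2.1 (Concentration).** For all $u\in(0,1)$, $\int e^{|z|/L}\,G(u,\mathrm dz)\le2$.

**Condition 2.2 (Smoothness).** On $\mathcal D^+$, the partial derivatives of $G$ up to order $j_0=\lceil s\rceil-1$ are bounded by $L$. Those of order $j_0$ are Hölder continuous with exponent $s-j_0$ and constant $L$.

For such copulas, $\dot C_1(u,u+\varepsilon z)=G(u,z)$ on $\mathcal D$. Strong negative dependence reduces to this setting on replacing $Y$ by $-Y$. The next result is proven in Appendix A.

**Proposition 2.3.** *(i) There is a constant $K$, depending only on $L$, such that every $C\in\mathcal C(\varepsilon)$ satisfies $\varepsilon/K\le1-\tau\le K\varepsilon$ and*
$$u+v-2C(u,v)\le|v-u|+K\varepsilon,\qquad (u,v)\in[0,1]^2.\tag{2.1}$$
*(ii) If $L$ is large enough then, for all $\varepsilon\in(0,\varepsilon_0]$, the class $\mathcal C(\varepsilon)$ contains the normal copula with correlation $\cos\varepsilon$, and the Clayton and Frank copulas with parameter $1/\varepsilon$.*

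From now on, we write
$$m=n\varepsilon .$$
By part (i), $m$ is the order of the expected number of observations that are discordant with a given one.

### 2.2. The risk

For an estimator $T$ of $\dot C_1$, let
$$R_n(T,\varepsilon)=\sup_{C\in\mathcal C(\varepsilon)}\ \sup_{F_1,F_2}\ \sup_{(u,z)\in\mathcal D}\big\|T(u,u+\varepsilon z)-\dot C_1(u,u+\varepsilon z)\big\|_2,$$
where $F_1$ and $F_2$ range over all continuous d.f.s. The minimax risk is $R_n(\varepsilon)=\inf_TR_n(T,\varepsilon)$. The infimum is over all estimators: they need not be rank-based and they may use $\varepsilon$. The minimax risk when the margins are known is denoted by $R_n^0(\varepsilon)$. Clearly $R_n^0(\varepsilon)\le R_n(\varepsilon)$.

**Remark 2.4.** The estimator recommended by Kojadinovic and Yi (2023) is a finite difference in $u$ of a genuine copula, with total bandwidth $b\ge n^{-1/2}/K$. At $u=1/2$, any such estimator is Lipschitz in $v$ with constant $1/b$, so it varies by at most $K\varepsilon\sqrt n$ across the band. For the three families above, $\dot C_1$ varies across the band by an amount bounded away from zero. The risk of such an estimator therefore does not tend to zero when $\varepsilon=o(n^{-1/2})$.

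## 3. A smooth, data-adaptive estimator

### 3.1. Main intuition

With known margins, one would average the indicators $\mathbf 1(V_i-U_i\le v-u)$ over the observations with $U_i$ near $u$. The averaging window can be much longer than $\varepsilon$, because $G$ varies slowly in $u$.

With unknown margins, compare an observation $(X,Y)$ with an independent reference sample whose size is Poisson with mean $\lambda$. Let $A$ be the number of reference points $(X',Y')$ with $X'>X$ and $Y'\le Y$. Let $B$ be the number with $X'\le X$ and $Y'>Y$. Given $(U,V)$, these counts are independent Poisson variables with means $\lambda\{V-C(U,V)\}$ and $\lambda\{U-C(U,V)\}$.

The rank difference $A-B$ is thus a noisy version of $\lambda(V-U)$, and the law of the noise depends on the unknown copula. Nevertheless, the Poisson generating function gives
$$\mathbb E\{(1+\mathrm it)^A(1-\mathrm it)^B\mid U,V\}=e^{\mathrm it\lambda(V-U)},\qquad t\in\mathbb C.\tag{3.1}$$
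The copula has disappeared from the right-hand side, so the noise can be removed by Fourier inversion.

Let $\chi$ be an even $C^\infty$ function supported in $[-1,1]$ and equal to one near zero. Let
$$S(w)=\frac12+\frac1\pi\int_0^1\chi(r)\frac{\sin(rw)}r\,\mathrm dr .$$
This is a smooth version of $\mathbf 1(w\ge0)$: its derivative $S'$ is a Schwartz function with integral one and vanishing moments of every positive order. For a cut-off $\kappa>0$ and $y\in\mathbb R$, define
$$\Psi_y(A,B)=\frac12-\frac1\pi\int_0^\kappa\chi(t/\kappa)\,\mathrm{Im}\{e^{-\mathrm ity}(1+\mathrm it)^A(1-\mathrm it)^B\}\,\frac{\mathrm dt}t.\tag{3.2}$$
By (3.1) and Fubini's theorem,
$$\mathbb E\{\Psi_y(A,B)\mid U,V\}=S[\kappa\{y-\lambda(V-U)\}].\tag{3.3}$$

### 3.2. Definition and rate of convergence

Let $W$ be a Lipschitz function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,j_0$. Let $c\in(0,1]$ be a constant.

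**Algorithm 3.1.** Split the sample into four parts of size $n_0=\lfloor n/4\rfloor$, and set $\lambda=n_0/2$.

1. Compute the sample Kendall's tau $\hat\tau$ of the first part. Set
$$\hat m=1\vee n(1-\hat\tau),\qquad \rho=1\vee\frac n{\hat m^{s+1/2}},\qquad \beta=1+c\log\rho,$$
$$\kappa=(\beta/\hat m)^{1/2},\qquad h=n^{-1/(2s+1)}\vee(\beta\hat m)^{-1/2}.$$
2. Compute the empirical d.f. $\hat F_1$ of the $X_i$ in the second part.
3. Draw an independent Poisson variable $N$ with mean $\lambda$. Use the first $N\wedge n_0$ observations of the third part as the reference sample.
4. For each observation $i$ of the fourth part, compute its counts $A_i$ and $B_i$. With $y=\lambda(v-u)$, set $\psi_i=\Psi_y(A_i,B_i)$ if $A_i+B_i\le\hat m/c$, and $\psi_i=\mathbf 1(A_i-B_i\le y)$ otherwise.
5. Let $T_n(u,v)$ be the projection onto $[0,1]$ of
$$\frac1{n_0h}\sum_iW\Big\{\frac{\hat F_1(X_i)-u}h\Big\}\,\psi_i,\tag{3.4}$$
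where the sum is over the fourth part.

The estimator depends on the data only through the ranks, and it does not use $\varepsilon$. Averaging it over $N$ and over all splits removes the randomization without increasing the risk. The following result is proven in Appendix B.

**Theorem 3.2 (Adaptation to the strength of dependence).** *There exists $c_0>0$, depending only on $\zeta$ and $L$, with the following property. Let $c\in(0,c_0]$ and $\delta\in(0,1)$. Then, for all sufficiently large $n$ and all $\varepsilon\in[n^{\delta-1},\varepsilon_0]$,*
$$R_n(T_n,\varepsilon)\le Kn^{-s/(2s+1)}+K\Big\{m\Big(1+\log_+\frac n{m^{s+1/2}}\Big)\Big\}^{-s/2}.$$

## 4. Optimality

In this section we assume $L\ge L_0$, where $L_0$ is a sufficiently large constant depending only on $s$ and $\eta$. Some such assumption is needed for the classes to be rich enough.

### 4.1. Minimax rates

The next result is proven in Appendix C.

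**Theorem 4.1 (Known and unknown margins).** *Let $\delta\in(0,1)$. For all sufficiently large $n$:*

*(i) $R_n^0(\varepsilon)\asymp n^{-s/(2s+1)}$, uniformly in $\varepsilon\in(0,\varepsilon_0]$;*

*(ii) $R_n(\varepsilon)\ge(m\log n)^{-s/2}/K$ for all $\varepsilon\in[n^{\delta-1},\varepsilon_0]$.*

For $\varepsilon=\varepsilon_0n^{-\gamma}$, the ratio $n/m^{s+1/2}$ is bounded if $\gamma\le\gamma_s$, and it grows like a power of $n$ otherwise. Theorems 3.2 and 4.1 therefore give the following.

**Corollary 4.2 (Minimax rates).** *Let $\varepsilon_n=\varepsilon_0n^{-\gamma}$ with $\gamma\in[0,1)$, and let $c\le c_0$. As $n\to\infty$,*
$$R_n(\varepsilon_n)\asymp R_n(T_n,\varepsilon_n)\asymp\begin{cases}n^{-s/(2s+1)},&\gamma\le(2s-1)/(2s+1),\\ (n^{1-\gamma}\log n)^{-s/2},&\gamma>(2s-1)/(2s+1).\end{cases}$$

### 4.2. The threshold for consistency

When $m\to0$, Proposition 2.3 shows that the expected proportion of observations whose two ranks differ tends to zero. One might expect consistent estimation to end there. The following result, proven in Appendix D, shows that it does not.

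**Theorem 4.3 (Consistency).** *For any sequence $\varepsilon_n\in(0,\varepsilon_0]$,*
$$R_n(\varepsilon_n)\to0\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\frac{\log(n\varepsilon_n)}{\log n}\ge0 .$$
*Moreover, for each $\delta>0$, we have $R_n(\varepsilon)\ge1/K$ for all sufficiently large $n$ and all $\varepsilon\le n^{-1-\delta}$.*

The reason is that the $k$th moment of $Z$ can be read from groups of $k+1$ observations lying within $O(\varepsilon)$ of each other. There are about $nm^k$ such groups. When $m\ge n^{-o(1)}$, they are abundant for every fixed $k$. When $m\le n^{-\delta}$, only groups of bounded size occur, and these reveal only finitely many functionals of the law of $Z$.

## 5. Conclusion

For the classes studied here, strong dependence by itself does not slow the estimation of $\dot C_1$: with known margins, the rate does not depend on $\varepsilon$. With unknown margins, the same rate is available down to $1-\tau\asymp n^{-\gamma_s}$, provided that one smooths along the diagonal and deconvolves across it. Below that level, the loss is unavoidable.

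The results concern independent bivariate observations, $s>2$, and pointwise risk away from the corners. For sequences with $m^{s+1/2}=n^{1-o(1)}$, the upper and lower bounds can differ by a factor of at most $K(\log n)^{s/2}$. At $\gamma=1$, we prove consistency but do not determine the rate. Finally, Algorithm 3.1 uses the constants of the class, and we have not studied its finite-sample performance.

## Appendix A: Proof of Proposition 2.3

*Proof of (i).* By Condition 2.1,
$$u-C(u,u)=\mathbb P(U\le u<V)\le\int_0^u2e^{-(u-t)/(L\varepsilon)}\,\mathrm dt\le2L\varepsilon .$$
The map $v\mapsto u+v-2C(u,v)$ is 1-Lipschitz, which gives (2.1).

Next, $(1-\tau)/2=\mathbb E\{U+V-2C(U,V)\}$. This lies between $\mathbb E|V-U|$ and $\mathbb E|V-U|+K\varepsilon$. Condition 2.1 gives $\mathbb E|Z|\le K$. Condition 2.2 gives $\mathbb P\{|Z|\le1/(4L)\mid U=u\}\le1/2$ for $u\in[1/4,3/4]$, so $\mathbb E|Z|\ge1/(16L)$. ∎

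*Proof of (ii).* Write $v=u+\varepsilon z$. For the normal, Clayton and Frank copulas, $G(u,z)$ equals, respectively,
$$\Phi\Big\{\frac{\Phi^{-1}(v)-\Phi^{-1}(u)\cos\varepsilon}{\sin\varepsilon}\Big\},\qquad\{1+(u/v)^{1/\varepsilon}-u^{1/\varepsilon}\}^{-1-\varepsilon},\qquad\frac{1-e^{-v/\varepsilon}}{1-e^{-v/\varepsilon}+e^{-z}\{1-e^{-(1-v)/\varepsilon}\}}.$$
On $\mathcal D^+$, we have $v\in[\eta/4,1-\eta/4]$. Each expression therefore extends to a smooth function of $(u,z,\varepsilon)$ on the compact set $\mathcal D^+\times[0,\varepsilon_0]$. This gives Condition 2.2.

In the normal case, $V=\Phi\{\Phi^{-1}(U)\cos\varepsilon+\xi\sin\varepsilon\}$ with $\xi$ standard normal and independent of $U$. Hence $|Z|\le K+|\xi|$. In the other two cases, the formulas give $1-G(u,z)\le2e^{-z}$ and $G(u,-z)\le2e^{-z}$ for all $u$ and all $z\ge1$; for the Clayton copula, use $|\log v-\log u|\ge|v-u|$. Condition 2.1 follows for large $L$. ∎

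## Appendix B: Proof of Theorem 3.2

We use the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Theorem 18.7). If $\mathcal N$ is a Poisson process with intensity measure $\nu$ and $f(\mathcal N)$ is square integrable, then
$$\operatorname{Var}f(\mathcal N)\le\int\|f(\mathcal N+\delta_{\mathbf x})-f(\mathcal N)\|_2^2\,\nu(\mathrm d\mathbf x).\tag{B.1}$$
We also need the following deterministic lemma.

**Lemma B.1.** *Let $w=\kappa(y-A+B)$ and $Q=\exp\{2\kappa^2(A+B)\}$. For every integer $j\ge0$, there is a constant $K_j$, depending only on $j$ and $\chi$, such that*
$$|\Psi_y(A,B)-\mathbf 1(w\ge0)|\le K_jQ(1+|w|)^{-j},\tag{B.2}$$
$$|\Psi_y(A+1,B)-\Psi_y(A,B)|=|\Psi_y(A,B+1)-\Psi_y(A,B)|\le K_j\kappa Q(1+|w|)^{-j}.\tag{B.3}$$

*Proof.* Let $M(t)=(1+\mathrm it)^A(1-\mathrm it)^Be^{-\mathrm it(A-B)}$. For complex $x$,
$$|1+x|^2=1+2\operatorname{Re}x+|x|^2\le\exp(2\operatorname{Re}x+|x|^2).$$
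Hence $|M(t)|\le\exp\{(A+B)|t|^2/2\}$ on $\mathbb C$. Since $M(0)=1$, both $M(\kappa r)$ and $\{M(\kappa r)-1\}/r$ are entire in $r$, and both are bounded by $Q$ on $|r|\le2$. By Cauchy's estimates, their $j$th derivatives are bounded by $j!\,Q$ on $[-1,1]$.

From (3.2),
$$\Psi_y(A,B)-S(w)=-\frac1{2\pi}\int_{-1}^1\chi(r)e^{-\mathrm irw}\,\frac{M(\kappa r)-1}{\mathrm ir}\,\mathrm dr.$$
The two differences in (B.3) equal
$$\mp\frac\kappa{2\pi}\int_{-1}^1\chi(r)e^{-\mathrm irw}M(\kappa r)\,\mathrm dr .$$
Integrate by parts $j$ times, and use the rapid decay of $S(w)-\mathbf 1(w\ge0)$. ∎

**Proof of Theorem 3.2.** Fix $C\in\mathcal C(\varepsilon)$ and $(u,z)\in\mathcal D$, so that $y=\lambda\varepsilon z$. Since $T_n$ is rank-based, we may assume that the margins are uniform. Both $T_n$ and its target lie in $[0,1]$. We may therefore discard events of probability $O(n^{-2})$, and bound the error of (3.4) before projection.

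*Step 1: Preliminaries.* The U-statistic $(1-\hat\tau)/2$ has an indicator kernel. It obeys the Chernoff bounds for an average of $\lfloor n_0/2\rfloor$ Bernoulli variables (Hoeffding, 1963, Section 5). By Proposition 2.3, $\hat m\asymp m$ outside an event of probability $2e^{-m/K}$, with constants depending only on $L$. We condition on a first part for which this holds.

Set $\omega=\kappa\lambda\varepsilon\asymp(\beta m)^{1/2}$. Since $m\ge n^\delta$ and $\beta\le1+c\log n$, we have, for large $n$,
$$\kappa\le1/4,\qquad n^{-1/5}\le h\le\eta/4,\qquad\omega\ge n^{\delta/2}/K.$$

Let $e(t)=\hat F_1(t)-t$. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may assume that $\sup|e|\le h$. Only observations with $|U_i-u|\le2h$ then enter (3.4). Since $\mathbb P(N>n_0)\le e^{-n/K}$, we may also replace the reference sample by a Poisson process $\mathcal N$ with intensity $\lambda\,\mathrm dC$.

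Call an observation of the fourth part *near* if $|Z|\le2\zeta$, and *far* otherwise. Until the end of Step 2, this observation is fixed and probabilities refer to $\mathcal N$. Write $\Delta=A-B-\lambda\varepsilon Z$, so that
$$w=\omega(z-Z)-\kappa\Delta .$$

For a near observation, (2.1) gives $\mathbb E(A+B)\le K_*\hat m$, where $K_*\ge1$ depends only on $\zeta$ and $L$. Take $c_0=1/(16K_*)$. Then
$$\mathbb EQ^4\le\exp\{K_*\hat m(e^{8\kappa^2}-1)\}\le e^{16K_*\beta}\le K\rho,\qquad\mathbb E(1+\kappa|\Delta|)^8\le K\beta^4 .$$
Moreover, $1+\omega|z-Z|\le(1+|w|)(1+\kappa|\Delta|)$. Lemma B.1 and the Cauchy–Schwarz inequality give, for near observations,
$$\|\Psi_y(A,B)\|_2\le K\rho^{1/4},\qquad\|\Psi_y(A+1,B)-\Psi_y(A,B)\|_2\le\frac{K\kappa\beta\rho^{1/4}}{(1+\omega|z-Z|)^2}.\tag{B.4}$$

*Step 2: Removing the truncation.* Let $\psi^\circ=\Psi_y(A,B)$ for near observations and $\psi^\circ=\mathbf 1(Z\le z)$ for far ones. We claim that $\|\psi-\psi^\circ\|_2\le K/n$ in both cases.

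For a near observation, $|\psi-\psi^\circ|\le KQ\,\mathbf 1(A+B>\hat m/c)$. This event has probability at most $e^{-m/K}$, and the claim follows from the Cauchy–Schwarz inequality.

For a far observation, (2.1) gives $\mathbb E(A+B)\le Km|Z|$. By Bernstein's inequality, $|\Delta|\le\lambda\varepsilon|Z|/4$ outside an event of probability $2e^{-m/K}$. In that case, since $|z-Z|\ge|Z|/2$, the variable $w$ has the sign of $z-Z$ and $|w|\ge\omega/2$. Whenever $A+B\le\hat m/c$, we have $Q\le e^{2\beta/c}\le Kn^2$. Thus (B.2) gives
$$\|\psi-\psi^\circ\|_2\le Kn^2(\omega^{-j}+e^{-m/K}),$$
and the claim follows on taking $j\ge6/\delta$.

Let $T^\circ$ be (3.4) with $\psi_i^\circ$ in place of $\psi_i$. The replacement costs at most $K/(nh)$ in $L^2$.

*Step 3: Bias.* By (3.3) and the rapid decay of $S(w)-\mathbf 1(w\ge0)$, we have
$$\mathbb E(\psi^\circ\mid U,V)=S\{\omega(z-Z)\}+O(\omega^{-s})$$
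for both kinds of observation. Hence, for $|t-u|\le2h$,
$$\mathbb E(\psi^\circ\mid U=t)=\int S'(r)\,G(t,z-r/\omega)\,\mathrm dr+O(\omega^{-s})=G(t,z)+O(\omega^{-s}).$$
The last equality uses the vanishing moments of $S'$. It also uses that $G(t,z-x)$ differs from its Taylor polynomial of degree $j_0$ in $x$ by at most $K|x|^s$ for all real $x$. For $|x|\le\zeta$ this is Condition 2.2, and for $|x|>\zeta$ it follows from $0\le G\le1$.

Given $\hat F_1$, the mean of $T^\circ$ is therefore
$$\frac1h\int W\Big\{\frac{t+e(t)-u}h\Big\}G(t,z)\,\mathrm dt+O(\omega^{-s}).$$
Replacing $e(t)$ by $e(u)$ changes this by at most $Kh^{-2}\int_{|t-u|\le2h}|e(t)-e(u)|\,\mathrm dt$. The $L^2$ norm of that quantity is at most $K(nh)^{-1/2}$. After the replacement, the first term equals
$$G\{u-e(u),z\}+O(h^s)=G(u,z)+O(|e(u)|+h^s).$$
The conditional bias thus has $L^2$ norm at most $K\{h^s+\omega^{-s}+(nh)^{-1/2}\}$.

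*Step 4: Variance.* We work given $\hat F_1$. Given $\mathcal N$, the summands of $T^\circ$ are independent, so (B.4) yields
$$\mathbb E\operatorname{Var}(T^\circ\mid\mathcal N)\le K\rho^{1/2}/(nh).$$

Now let $f(\mathcal N)=\mathbb E(T^\circ\mid\mathcal N)$. Adding a point $\mathbf x=(x_1,x_2)$ to $\mathcal N$ affects $\psi^\circ$ only for near observations that are discordant with $\mathbf x$. These satisfy
$$|U-x_1|\le r(\mathbf x):=|x_2-x_1|+2\zeta\varepsilon .$$
Let $\ell(\mathbf x)$ be the length of $\{t:|t-u|\le2h,\ |t-x_1|\le r(\mathbf x)\}$. The conditional density of $Z$ is at most $L$ on $\mathcal D^+$. Minkowski's inequality and (B.4) therefore give
$$\|f(\mathcal N+\delta_{\mathbf x})-f(\mathcal N)\|_2\le\frac{K\kappa\beta\rho^{1/4}\ell(\mathbf x)}{h\omega}=\frac{K\beta\rho^{1/4}\ell(\mathbf x)}{h\lambda\varepsilon}.$$

We have $\ell\le2r$. Under $C$, the conditional third moment of $r$ given $x_1$ is at most $K\varepsilon^3$. Hence
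$$\int\ell^2\,\mathrm dC\le\int_{|t-u|\le2h}\int2r\,\mathbf 1(|t-x_1|\le r)\,\mathrm dC\,\mathrm dt\le Kh\int_{\mathbb R}\min\Big(\varepsilon,\frac{\varepsilon^3}{x^2}\Big)\mathrm dx\le Kh\varepsilon^2 .$$
By (B.1), $\operatorname{Var}f(\mathcal N)\le K\beta^2\rho^{1/2}/(nh)$.

*Step 5: Conclusion.* The mean squared error is at most
$$K\Big\{h^{2s}+(\beta\hat m)^{-s}+\frac{\beta^2\rho^{1/2}}{nh}\Big\}.$$
If $\rho=1$, the last term is at most $n^{-2s/(2s+1)}$. If $\rho>1$, then $n=\rho\,\hat m^{s+1/2}$. Using $h\ge(\beta\hat m)^{-1/2}$, the last term is then at most $\beta^{5/2}\rho^{-1/2}\hat m^{-s}\le K(\beta\hat m)^{-s}$. Finally, $\beta\hat m\asymp m\{1+\log_+(n/m^{s+1/2})\}$. ∎

## Appendix C: Proof of Theorem 4.1

The proof rests on two lemmas. The first reduces arbitrary estimators to rank-based ones. By the *rank array* we mean the pair of rank vectors of $(X_i)$ and $(Y_i)$.

**Lemma C.1.** *Let $C^+,C^-\in\mathcal C(\varepsilon)$ be absolutely continuous, with associated functions $G^+,G^-$. Suppose that the two laws of the rank array are at total variation distance at most $1/2$. Then*
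$$R_n(\varepsilon)\ge\tfrac14\sup_{\mathcal D}|G^+-G^-|.$$

*Proof.* Let $\phi:\mathbb R^{2n}\to[0,1]$ be a test, and let $\iota>0$. Consider positive integers $a_1<\dots<a_n<b_1<\dots<b_n$. For each pair $(r,r')$ of permutations, average $\phi$ over the box
$$\prod_i[a_{r_i},a_{r_i}+1]\times[b_{r'_i},b_{r'_i}+1],$$
and round the result down to a multiple of $\iota$. This colors the $2n$-subsets of $\mathbb N$ with finitely many colors. By Ramsey's theorem, there is an infinite set all of whose $2n$-subsets have the same color. That color is a function $\phi^*(r,r')$, that is, a rank test.

Let $F_1$ be uniform on the union of the intervals $[a,a+1]$, where $a$ runs over the first $q$ elements of this set. Define $F_2$ likewise from the next $q$ elements.

Average the density of $C^\pm$ over the cells of a $q\times q$ grid. The resulting copula converges to $C^\pm$ in total variation as $q\to\infty$. Under it, the sample is uniform on a box given the cells, and the probability that two observations share a row or a column tends to zero. For large $q$, the expectations of $\phi$ and $\phi^*$ thus differ by at most $2\iota$ under each of $C^+$ and $C^-$.

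With these margins, the two error probabilities of $\phi$ sum to at least $1/2-4\iota$. Apply this to the test that selects whichever of $G^+(u,z)$ and $G^-(u,z)$ is closer to $T(u,u+\varepsilon z)$, and let $\iota\to0$. ∎

The second lemma is the complex form of the invariance of ranks.

**Lemma C.2.** *Let $\mu_1,\dots,\mu_n$ be finite complex measures on $\mathbb R$ whose restrictions to $I=[a,b]$ have entire densities $f_1,\dots,f_n$. Let $\Gamma:I\to\mathbb C$ be continuous and piecewise $C^1$, with $\Gamma(a)=a$ and $\Gamma(b)=b$. Then*
$$\sum_\pi\Big|\Big(\bigotimes_i\mu_i\Big)\{y_{\pi(1)}<\dots<y_{\pi(n)}\}\Big|\le\prod_i\Big\{|\mu_i|(I^c)+\int_I|f_i(\Gamma(y))\,\Gamma'(y)|\,\mathrm dy\Big\},$$
*where the sum is over all permutations.*

*Proof.* Given entire functions $g_1,\dots,g_k$, let $P_0=1$, and let $P_j$ be the entire primitive of $g_jP_{j-1}$ that vanishes at $a$. Applying the chain rule to $P_j\circ\Gamma$ and using induction, we obtain
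$$P_k(b)=\int_{a<y_1<\dots<y_k<b}\ \prod_jg_j(\Gamma(y_j))\,\Gamma'(y_j)\,\mathrm dy_1\cdots\mathrm dy_k .$$
The right-hand side therefore does not depend on $\Gamma$.

Split an ordering event according to the numbers of points to the left of $I$, in $I$, and to the right of $I$. The mass of each piece is a product of three factors, and the middle factor is an integral of the above form. The mass of the event is thus unchanged when every $f_i$ is replaced on $I$ by $(f_i\circ\Gamma)\Gamma'$. The ordering events are disjoint, so the sum is at most the total variation of the modified product measure. ∎

We also need a supply of copulas. Let $\langle x\rangle$ be the distance from $x$ to $2\mathbb Z$. Let $\xi$ be a symmetric random variable with continuous d.f. $H$, independent of $U$, and set
$$V=\langle U+\varepsilon\xi\rangle.\tag{C.1}$$
Multiplying $U+\varepsilon\xi$ by an independent random sign makes it uniform modulo 2, so $V$ is uniform on $[0,1]$. Moreover $|Z|\le|\xi|$, and on $\mathcal D^+$,
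$$G(u,z)=\sum_{k\in\mathbb Z}\big[H(z+2k/\varepsilon)-H\{2(k-u)/\varepsilon-z\}\big].\tag{C.2}$$
Apart from $z$ itself, all the arguments in (C.2) have modulus at least $\eta/(2\varepsilon)\ge4$.

Suppose that $H$ has Hölder norm of order $s$ at most $K$, and that
$$|H^{(j)}(x)|\le Ke^{-x^2/4},\qquad |x|\ge4,\quad1\le j\le\lceil s\rceil.$$
This decay absorbs the powers of $1/\varepsilon$ produced by differentiating (C.2) in $u$. The copula (C.1) then belongs to $\mathcal C(\varepsilon)$ once $L$ exceeds a constant depending only on $K$, $s$ and $\eta$.

**Proof of Theorem 4.1 (i).** Let $h=n^{-1/(2s+1)}$. With known margins, the estimator
$$\frac1{nh}\sum_{i=1}^nW\Big(\frac{U_i-u}h\Big)\mathbf 1(V_i-U_i\le v-u)$$
has bias $O(h^s)$ and variance $O\{1/(nh)\}$. This gives the upper bound.

For the lower bound, let $C^-$ be the copula (C.1) with $H=\Phi$. Take a smooth function $g$ with compact support in $(-1,1)$ and $g(0)=g'(0)=1$. For a small constant $a>0$, set
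$$C^+(u,v)=C^-(u,v)+P\Big(u,\frac{v-u}\varepsilon\Big),\qquad P(u,z)=a(\varepsilon\wedge h)\,h^s\,g\Big(\frac{u-1/2}h\Big)g(-z).$$
The perturbation vanishes near the boundary of the unit square, so the margins are unchanged.

We have $G^+-G^-=\partial_uP-\varepsilon^{-1}\partial_zP$. This function has Hölder norm $O(a)$ and is at least $ah^s$ at $(1/2,0)$. The conditional density of $Z$ changes by $O(ah^s)$, and only where $|u-1/2|\le h$ and $|z|\le1$. On that set, the density under $C^-$ is at least $\varphi(1)$.

Hence $C^+$ is a copula in $\mathcal C(\varepsilon)$, and its $\chi^2$ divergence from $C^-$ is at most $Ka^2h^{2s+1}=Ka^2/n$. For small $a$, the laws of the two samples are at total variation distance at most $1/2$. The testing argument that ends the proof of Lemma C.1 gives $R_n^0(\varepsilon)\ge ah^s/4$. ∎

**Proof of Theorem 4.1 (ii).**

*Step 1: The two copulas.* Fix an integer $J\ge4/\{\delta(s-2)\}$, and set
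$$\omega=(96Jm\log n)^{1/2},\qquad\sigma=\frac\omega{24Jm},\qquad p=\sigma\omega^{1-s}.$$
Then
$$\sigma\omega=4\log n,\qquad12Jm\sigma^2=2\log n,\qquad mp\le n^{-\delta(s-2)/2}.\tag{C.3}$$
The quantity $\theta_n=2e^{-1/(2\sigma^2)}$ tends to zero faster than any power of $n$.

Let $C^\pm$ be the copula (C.1) with $\xi$ generated as follows. With probability $1-p$, $\xi$ is standard normal. With probability $p$, the observation is *marked* and $\xi=\varsigma(1+\xi')$. Here $\varsigma$ is a random sign, and $\xi'$ is independent of $\varsigma$ with density
$$\sigma^{-1}\varphi(x/\sigma)\{1\pm\sin(\omega x)\}.$$
For both signs, $\mathbb P(|\xi'|>1)\le\theta_n$.

Since $\sigma\omega\ge1$, the marked part of $H$, including its weight $p$, has $j$th derivative bounded by
$$K_j\,\omega^{j-s}\exp\{-(|x|-1)^2/(4\sigma^2)\},\qquad j\ge1,$$
where $K_j$ depends only on $j$. Also, $\min(\omega^{j_0-s},\omega^{j_0+1-s}t)\le t^{s-j_0}$ for $t>0$. The requirements stated after (C.2) therefore hold for large $n$, and $C^\pm\in\mathcal C(\varepsilon)$.

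Integration by parts and the Riemann–Lebesgue lemma give
$$G^+(1/2,1)-G^-(1/2,1)=p\int_{-\infty}^0\varphi(x)\sin(\sigma\omega x)\,\mathrm dx+O(\theta_n)=-\{\varphi(0)+o(1)\}\,\omega^{-s}.$$
By Lemma C.1, it remains to show that the total variation distance between the two laws of the rank array tends to zero.

*Step 2: Clusters.* Put $x_i=U_i/\varepsilon$ and $y_i=V_i/\varepsilon$. We reveal all the $x_i$, the marks and the signs $\varsigma_i$. Their joint law is the same under $C^+$ and $C^-$. It thus suffices to bound the expected distance between the two conditional laws of the ordering of the $y_i$.

Link two marked observations if their $x$-values differ by at most 6, and call the connected components *clusters*. By (C.3), the probability that some cluster has more than $J$ members is at most $n(6mp)^J\to0$. The probability that some marked $x_i$ is within 4 of $\{0,1/\varepsilon\}$ is at most $8mp\to0$. We exclude both events. At a further cost of $n\theta_n$ under each copula, we may take $y_i=x_i+\xi_i$ for all marked observations.

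We pass from the sign $+$ to the sign $-$ one cluster at a time. There are at most $n$ clusters, so it suffices to show that each switch has expected cost $O(n^{-2})$.

Fix a cluster $\mathcal K$, with extreme $x$-values $x_-\le x_+$. Let $I=[x_--3,x_++3]$, an interval of length at most $6J$ contained in $(0,1/\varepsilon)$. Condition on the $y$-values of the marked observations outside $\mathcal K$. Except with probability at most $n\theta_n$, none of them lies in $I$.

*Step 3: Expanding one switch.* For $i\in\mathcal K$, the density of $y_i$ is $g_i(1\pm s_i)$. Here $g_i$ is the normal density with mean $x_i+\varsigma_i$ and variance $\sigma^2$, and $s_i(y)=\sin[\omega\{\varsigma_i(y-x_i)-1\}]$. In the difference of the two joint densities, the products of an even number of sines cancel. Writing the remaining sines as exponentials, we obtain
$$\prod_{i\in\mathcal K}g_i(1+s_i)-\prod_{i\in\mathcal K}g_i(1-s_i)=\sum_{\mathbf k}c_{\mathbf k}\prod_{i\in\mathcal K}g_i(y_i)\,e^{\mathrm i\omega k_iy_i}.$$
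The sum is over $\mathbf k\in\{-1,0,1\}^{\mathcal K}$ with $\sum_ik_i$ odd, and $\sum_{\mathbf k}|c_{\mathbf k}|\le2^J$.

Fix $\mathbf k$. By complex conjugation, we may assume $\sum_ik_i\ge1$.

*Step 4: The complex translation.* We apply Lemma C.2 with $\mu_i(\mathrm dy)=g_i(y)e^{\mathrm i\omega k_iy}\,\mathrm dy$ for $i\in\mathcal K$, and with $\mu_i$ the conditional law of $y_i$ otherwise. The path is
$$\Gamma(y)=y+\mathrm i\sigma\min\{1,\operatorname{dist}(y,I^c)\}.$$
It satisfies $|\Gamma'|\le(1+\sigma^2)^{1/2}$. We bound three kinds of factors, using $|\varphi(x+\mathrm it)|=e^{t^2/2}\varphi(x)$.

- *Marked observations outside $\mathcal K$.* Their laws are point masses outside $I$, so their factors equal one.

- *Members of $\mathcal K$.* On $[x_--2,x_++2]$, we have $\operatorname{Im}\Gamma=\sigma$. The $g_i$-mass outside this interval is at most $\theta_n$. For large $n$, the factor is therefore at most
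$$e^{-\sigma\omega k_i}\,e^{1/2}(1+\sigma^2)^{1/2}(1+e^{\sigma\omega}\theta_n)\le2e^{-\sigma\omega k_i}.$$
By (C.3), the product of these factors is at most $2^Je^{-\sigma\omega}=2^Jn^{-4}$.

- *Unmarked observations.* By (C.1), the density of $y_i$ on $I$ is
$$f_i(y)=\sum_{l\in\mathbb Z}\{\varphi(y-x_i+2l/\varepsilon)+\varphi(y+x_i+2l/\varepsilon)\}.$$
It is entire, and $|f_i(\Gamma(y))\Gamma'(y)|\le e^{\sigma^2}f_i(y)$. The factor is thus at most $1+2\sigma^2\,\mathbb P(y_i\in I\mid x_i)$.

The unmarked $x_i$ are independent of each other and of the marked positions, and each unmarked $V_i$ is uniform. Averaging over these $x_i$ bounds the product of the unmarked factors by
$$(1+12J\sigma^2\varepsilon)^n\le e^{12Jm\sigma^2}=n^2.$$
Summing over $\mathbf k$, the expected cost of one switch is at most $4^Jn^{-2}+n\theta_n$. This completes the proof. ∎

## Appendix D: Proof of Theorem 4.3

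**Sufficiency.** The hypothesis means that $\vartheta=1+1/m$ is $n^{o(1)}$. Split the sample as in Algorithm 3.1, and take $h=n^{-1/4}$. As in Appendix B, we may assume that the margins are uniform and that the reference sample is a Poisson process $\mathcal N$. For $k\ge0$, let
$$\Lambda_k(A,B)=(\lambda\varepsilon)^{-k}\,\frac{\mathrm d^k}{\mathrm dt^k}\Big[(1+t)^A(1-t)^B\Big]_{t=0}.$$
By (3.1), $\mathbb E(\Lambda_k\mid U,V)=Z^k$. Increasing $A$ or $B$ by one changes $\Lambda_k$ by $\pm k\Lambda_{k-1}/(\lambda\varepsilon)$. Furthermore, $|\Lambda_k|\le\{(A+B)/(\lambda\varepsilon)\}^k$. By (2.1), with constants now allowed to depend on $k$,
$$\mathbb E(\Lambda_k^2\mid U,V)\le K\vartheta^{2k}(1+|Z|)^{2k}.\tag{D.1}$$

Let $\mathcal U=\{t:|\hat F_1(t)-u|\le h\}$. With probability tending to one, $\sup_{t\in[0,1]}|\hat F_1(t)-t|\le n^{-1/3}$, and we condition on such an $\hat F_1$. Then $\mathcal U\subset[u-2h,u+2h]$, and its length is $2h\{1+o(1)\}$. Let $\mu$ be the law of $Z$ given $U\in\mathcal U$. Its d.f. is within $2Lh$ of $G(u,\cdot)$ on $[-2\zeta,2\zeta]$.

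Summing over the fourth part, define
$$M_k=\frac1{2n_0h}\sum_i\mathbf 1(U_i\in\mathcal U)\,\Lambda_k(A_i,B_i).$$
Its mean is $\{1+o(1)\}\int x^k\,\mu(\mathrm dx)$. By (D.1), $\mathbb E\operatorname{Var}(M_k\mid\mathcal N)\le K\vartheta^{2k}/(nh)$.

An added reference point $\mathbf x$ affects only observations with $|U-x_1|\le|x_2-x_1|+\varepsilon|Z|$. This forces $|U-x_1|\le2|x_2-x_1|$ or $|Z|\ge|U-x_1|/(2\varepsilon)$. By Condition 2.1, the expectation of $(1+|Z|)^k$ on this event is at most $K(|x_2-x_1|+\varepsilon)$. Minkowski's inequality, (D.1) and (B.1) now give
$$\operatorname{Var}\mathbb E(M_k\mid\mathcal N)\le\frac{K\lambda\vartheta^{2k}}{(h\lambda\varepsilon)^2}\int(|x_2-x_1|+\varepsilon)^2\,\mathrm dC(\mathbf x)\le\frac{K\vartheta^{2k}}{nh^2}\to0 .$$
For each fixed $k$, it follows that $M_k-\int x^k\,\mu(\mathrm dx)\to0$ in probability, uniformly in $C$ and $u$.

The law $\mu$ belongs to the weakly compact set $\mathcal M$ of probability measures $\nu$ with $\int e^{|x|/L}\,\nu(\mathrm dx)\le2$. On $\mathcal M$, the moments are continuous and determine the measure. The inverse of the moment map is therefore uniformly continuous.

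Choose $\hat\mu$ in a countable dense subset of $\mathcal M$ so as to minimize
$$\sum_{k\ge1}2^{-k}\Big\{1\wedge\Big|M_k-\int x^k\,\nu(\mathrm dx)\Big|\Big\}$$
over $\nu$, up to $1/n$. The Lévy distance between $\hat\mu$ and $\mu$ then tends to zero in probability, uniformly. Since $G(u,\cdot)$ is Lipschitz on $[-2\zeta,2\zeta]$, the estimator $\hat\mu(-\infty,z]$ of $G(u,z)$ is uniformly consistent. It is bounded, so its risk tends to zero.

**Necessity.** It suffices to prove the last claim of the theorem. Let $m\le n^{-\delta}$, and fix an integer $J\ge2/\delta$. Consider the copula (C.1), where $\xi$ has an even density $f$ supported in $[-1,1]$.

Cut $[0,1]$ into cells of length $2\varepsilon$, the last one possibly shorter, and reveal the cell of each $U_i$. The law of this information does not depend on $f$. Call a maximal sequence of consecutive occupied cells a *run*. Outside an event of probability at most $8m+n(4m)^J\to0$, no occupied cell is within $2\varepsilon$ of $\{0,1\}$, and each run contains at most $J$ observations.

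In that case, $V_i=U_i+\varepsilon\xi_i$ for all $i$. Different runs are separated by an empty cell, so they appear in the same order in both coordinates. Given the cells, the $U_i$ are independent and uniform in their cells. The rank arrays within the runs are therefore independent. Once the members of a run are listed by cell, the law of its rank array depends only on $f$ and on its sequence of occupancy numbers, and not on $n$ or $\varepsilon$.

The conditional law of the whole rank array is thus determined by a vector $\Theta(f)\in\mathbb R^q$ of probabilities, where $q$ depends only on $J$. Each coordinate of $\Theta$ is continuous in $f\in L^1$.

Fix a smooth even density $f_0$ supported in $[-1,1]$ and positive on $[-1/2,1/2]$. Take linearly independent, smooth, even functions $g_0,\dots,g_q$, supported in $[-1/2,1/2]$ and with integral zero. For a unit vector $\mathbf a\in\mathbb R^{q+1}$, let $f_{\mathbf a}=f_0+\sum_ja_jg_j$. After scaling the $g_j$ down, every $f_{\mathbf a}$ is a density whose derivatives up to order $\lceil s\rceil$ are within one of those of $f_0$. The corresponding copulas belong to $\mathcal C(\varepsilon)$ for $L\ge L_0$.

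By the Borsuk–Ulam theorem, a continuous map from the unit sphere of $\mathbb R^{q+1}$ to $\mathbb R^q$ takes the same value at two antipodal points. Hence $\Theta(f_{\mathbf a})=\Theta(f_{-\mathbf a})$ for some $\mathbf a$, which does not depend on $n$ or $\varepsilon$. The two laws of the rank array are then at total variation distance $o(1)$.

On $\mathcal D$, the two functions $G(u,\cdot)$ are the d.f.s of $f_{\mathbf a}$ and $f_{-\mathbf a}$. These differ at some fixed $z\in[-1,1]$. Lemma C.1 gives $R_n(\varepsilon)\ge1/K$. ∎
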